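# On the Exponential Trip Gap of Partial LP Relaxations with Bidirectional Flows and a Shared Supply

Claude

*Autonomous unpublished manuscript*

Lei, Zhong, and Chaovalitwongse (2009) proposed a heuristic for production and distribution with bidirectional flows that keeps truck trips integer only in the early periods. For one customer and two periods, they showed that this relaxation changes each trip count by at most one. We determine how this gap grows when \(K\) customers share the limited supply of a distribution center (DC) over \(T\) periods. Suppose that the DC pays a positive holding cost on new stock and passes returns on without charge. Then, with three customers and an open set of stationary costs, relaxing only the last period can change the first-period decision from zero to \(2^{T/12-1}\) trips, where \(T\ge 24\) is any multiple of 12. Both optimal solutions are unique. Over all costs and volumes, the worst-case gap is \(\Theta(T)\) for two customers and \(K^{\Theta(T)}\) for \(3\le K\le T\). It is at most linear in \(T\) if the returns, the supply limit, or the DC holding cost is removed. These bounds concern trip counts rather than costs.

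*Key words:* partial linear programming relaxation; bidirectional flows; proximity; worst-case analysis

## 1. Introduction

In a distribution network with bidirectional flows, a truck that delivers new products also brings used products back. Its trips must therefore be timed for two flows at once. Lei et al. (2009) proposed a rolling-horizon heuristic for such networks. It solves a partial linear programming (LP) relaxation in which customer trips are integer only in a first planning interval, fixes the decisions of that interval, and repeats. Their Proposition 1 states that, for one customer and two periods, the relaxed and optimal trip counts differ by at most one. They discuss three separate extensions: a holding cost at the DC, a limited supply at the DC, and several customers with ample supply. We ask what bound survives when these features are combined over a longer horizon.

Two streams of research bear on this question. The first concerns relaxation-based planning heuristics. Chen et al. (2007) exploit unimodularity to schedule bidirectional flows between a single origin and destination. Absi and van den Heuvel (2019) show that relax-and-fix heuristics for lot sizing can have unbounded cost ratios, even with stationary parameters.

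The second stream concerns the distance between relaxed and integer optima. Cook et al. (1986) bound this distance by the number of variables times the largest subdeterminant, and Paat et al. (2020) show that only integer variables need to be counted. Berndt et al. (2020) give exponential lower bounds for general integer programs, and for bin-packing programs with a specially chosen objective. Hunkenschröder et al. (2024) and Borgwardt et al. (2025) exhibit very large Graver elements and circuits in structured systems. These constructions do not settle our question. Here the constraint matrix is fixed by \(K\) and \(T\), and the objective contains only three cost parameters. A large gap has to be produced by the demands, returns, and supplies.

Our main tool is a way to encode a system of 0–1 equations in these data. A truck that is full in both directions replaces used stock at a customer by the same amount of new stock. The customer's total stock is unchanged, so it can store a number for many periods. That number draws on the DC's supply only while it is held as new stock. By timing the demands, we choose which stored numbers enter each supply constraint.

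This encoding gives an exponential gap with three customers (Proposition 1). We then prove upper bounds (Proposition 2) and show that the worst-case gap is \(\Theta(T)\) for two customers and \(K^{\Theta(T)}\) for \(3\le K\le T\) (Proposition 3). The exponential gap also occurs, with four customers, in the full three-stage model of Lei et al. (Proposition 4). To our knowledge, no lower bound growing with \(T\) was previously known for this relaxation.

The matrices that we encode rest on known ideas. Repeated doubling is standard, and the faster growth in Proposition 3 adapts the subset-indexed constructions of Håstad (1994) and Alon and Vu (1997). The upper bounds apply the argument of Cook et al. (1986) to a reformulation of the problem.

In §2, we define the problem and construct the instances. The bounds are proved in §3, a small example is given in §4, and §5 concludes.

## 2. Problem Definition and Construction of Instances

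One DC serves customers \(k=1,\dots,K\) in periods \(t=1,\dots,T\). There is a single divisible product, measured in truckloads, and storage is unlimited.

**Input Data**

- \(d_{kt},r_{kt}\ge0\): demand and returns of customer \(k\) in period \(t\);
- \(s_t\ge0\): supply of new product reaching the DC in period \(t\);
- \(f\): cost of a round trip;
- \(h\): unit holding cost at a customer, for new or used product;
- \(h_0\): unit holding cost of new product at the DC, where \(0\le h_0<h<f\).

**Decision Variables**

- \(X_{kt},Y_{kt}\): quantities delivered and picked up;
- \(Z_{kt}\): number of trips;
- \(U_{kt},V_{kt}\): ending inventories of new and used product at customer \(k\);
- \(W_t\): ending inventory of new product at the DC.

The problem is

\[
(P_T)\qquad \min\ G=\sum_{k,t}\big(fZ_{kt}+hU_{kt}+hV_{kt}\big)+h_0\sum_t W_t
\]

subject to

\[
\begin{aligned}
&X_{kt}\le Z_{kt},\qquad Y_{kt}\le Z_{kt},\\
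&U_{kt}=U_{k,t-1}+X_{kt}-d_{kt},\qquad V_{kt}=V_{k,t-1}+r_{kt}-Y_{kt},\\
&W_t=W_{t-1}+s_t-\textstyle\sum_kX_{kt},\\
&U_{k0}=V_{k0}=W_0=U_{kT}=V_{kT}=0.
\end{aligned}
\]

All variables are nonnegative, and the \(Z_{kt}\) are integers. We consider only feasible instances. Summing the balance equations gives

\[
W_t+\sum_kU_{kt}=B_t,\qquad\text{where } B_t=\sum_{t'\le t}\Big(s_{t'}-\sum_kd_{kt'}\Big). \tag{1}
\]

Returns leave the DC for the supplier at once, so \(h_0\) applies only to new stock. The net holding cost discussed by Lei et al. (2009, §3) instead reduces the rates on both flows equally. That variant corresponds to \(h_0=0\) here and is covered by Proposition 2(c). Their full model permits the asymmetric case, as Proposition 4 shows.

For \(0\le m<T\), the partial relaxation \(\Phi_m\) requires \(Z_{kt}\) to be integer only for \(t\le m\). The heuristic of Lei et al. also merges distant periods. We merge none, so the relaxation has exact information about the future. The *gap* is

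\[
\min\ \max_{k,t}|Z^*_{kt}-Z^0_{kt}|,
\]

where the minimum is over optimal solutions \(Z^*\) of \(P_T\) and \(Z^0\) of \(\Phi_m\). Ties are thus resolved in favor of the relaxation. Let \(\Gamma(K,T)\) be the supremum of the gap over all data and all \(m\). It is nondecreasing in \(K\) and \(T\), because one can add an idle customer or an empty first period.

We now construct the instances. Let \(A\) be a 0–1 matrix with \(n\) rows and no zero column, and let \(L\ge2\). If the last 1 of column \(j\) is in row \(\ell\), the *window* of the column is \(\{\ell-L+1,\dots,\ell\}\). Call \(A\) *\((K,L)\)-banded* if each column has all its ones in its window and no integer belongs to more than \(K\) windows. Windows are intervals, so the columns of such a matrix can be assigned greedily to \(K\) customers with the windows of each customer disjoint.

Add zero rows numbered \(2-L,\dots,0\). Row \(i\) is represented by a *block* of four consecutive periods \((i,1),\dots,(i,4)\). Hence

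\[
T=4(n+L-1).
\]

We also use the word window for the corresponding \(4L\) periods. Among the columns whose windows contain \(i\), let \(n_i^1\) have \(A_{ij}=1\) and \(n_i^0\) have \(A_{ij}=0\). Choose \(M>0\) and numbers \(b_i\) with \(0\le b_i\le Mn_i^1\).

The customer assigned to column \(j\) has the following data.

- In the first period of the window, \(r=M\).
- In each block \(i\) of the window, \(d=r=M\) in one period. This period is \((i,4)\) if \(A_{ij}=1\), and \((i,3)\) if \(A_{ij}=0\).
- As an exception, the last period of the window has \(d=M\) and \(r=0\).

The supplies are \(s_{(i,2)}=b_i+Mn_i^0\) and \(s_{(i,4)}=Mn_i^1-b_i\). All other demands, returns, and supplies are zero. The resulting \(B_t\) appear in Table 1. By (1), every feasible solution satisfies

\[
U_{kt}=W_t=0\qquad\text{for }t=(i,1)\text{ and }t=(i,4). \tag{2}
\]

The *standard plan of level* \(x\in[0,M]\) for a window is given in Table 1, with two exceptions. In the first period of the window, \(M-x\) trucks go out empty and return full. In the last period, the \(M-x\) trucks go out full and return empty, leaving no inventory. All other trucks are full in both directions.

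**Table 1. Data, Standard Plan, and Multipliers in Block \(i\)**

| | | \((i,1)\) | \((i,2)\) | \((i,3)\) | \((i,4)\) |
|---|---|---|---|---|---|
| DC | \(B_t\) | 0 | \(b_i+Mn_i^0\) | \(b_i\) | 0 |
| | \(\delta_t\) | 0 | \(h_0\) | \(\varepsilon_i\) | 0 |
| \(A_{ij}=1\) | \(d=r\) | 0 | 0 | 0 | \(M\) |
| | \(Z\) | 0 | \(x\) | 0 | \(M-x\) |
| | \((U,V)\) | \((0,x)\) | \((x,0)\) | \((x,0)\) | \((0,x)\) |
| | \(a\) | 0 | \(h_0\) | \(\varepsilon_i\) | 0 |
| \(A_{ij}=0\) | \(d=r\) | 0 | 0 | \(M\) | 0 |
| | \(Z\) | 0 | \(x\) | \(M-x\) | 0 |
| | \((U,V)\) | \((0,x)\) | \((x,0)\) | \((0,x)\) | \((0,x)\) |
| | \(a\) | 0 | \(h_0\) | 0 | 0 |

The multipliers \(\delta\) and \(a\) are used in §3. If each column \(j\) follows the standard plan of level \(x_j\), then

\[
W_{(i,3)}=b_i-(Ax)_i,\qquad W_{(i,2)}=W_{(i,3)}+\sum_j(M-x_j), \tag{3}
\]

where the sum is over the columns counted by \(n_i^0\). The plans are therefore jointly feasible whenever \(Ax=b\).

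Finally, we call the costs *compatible* with \(A\) if \(0<h_0<h\) and there are numbers \(\varepsilon_i\), with \(|\varepsilon_i|<h_0\), such that

\[
f=(4L-1)h-Lh_0-\sum_iA_{ij}\varepsilon_i\qquad\text{for every column }j. \tag{4}
\]

Compatible costs always exist, since all \(\varepsilon_i\) may be zero. They satisfy \(f>(2L-1)h\ge3h\).

## 3. Worst-Case Analysis of the Error Gaps

We first rewrite the objective so that all optimal solutions can be identified.

**Lemma 1.** *Given any numbers \(\alpha_{kt}\) and \(\delta_t\), put \(a_{kt}=h+\alpha_{kt}-\alpha_{k,t+1}\) for \(1\le t<T\), and define*

\[
\begin{aligned}
C_{kt}&=\alpha_{kt}(Z_{kt}-X_{kt})+(f-\alpha_{kt})(Z_{kt}-Y_{kt}),\\
H_{kt}&=(a_{kt}-\delta_t)U_{kt}+a_{kt}V_{kt},\qquad H_{k0}=H_{kT}=0.
\end{aligned}
\]

*There is a constant \(G_0\) such that every feasible solution of \(P_T\) or \(\Phi_m\) satisfies*

\[
G=G_0+\sum_{t<T}(h_0-\delta_t)W_t+\sum_{k,t}(C_{kt}+H_{kt}).
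\]

**Proof.** Write \(fZ_{kt}=C_{kt}+\alpha_{kt}X_{kt}+(f-\alpha_{kt})Y_{kt}\). Substitute \(X_{kt}=d_{kt}+U_{kt}-U_{k,t-1}\) and \(Y_{kt}=r_{kt}+V_{k,t-1}-V_{kt}\) in the last two terms. Together with the holding cost, this gives both \(U_{kt}\) and \(V_{kt}\) the coefficient \(a_{kt}\). By (1), \(h_0W_t=(h_0-\delta_t)W_t+\delta_tB_t-\delta_t\sum_kU_{kt}\), and \(W_T=B_T\) is constant. □

Consider an instance of §2 with compatible costs, and take \(\delta_t\) from Table 1. Set \(\alpha_{kt}=0\) outside the windows of customer \(k\) and in the first period of each window. Within a window, set \(\alpha_{k,t+1}=\alpha_{kt}+h-a_{kt}\), with \(a_{kt}\) from Table 1.

Then \(\alpha_{kt}\) increases strictly through the window and, by (4), equals \(f\) in its last period. Consequently, \(a_{kt}=h+f\) in that last period if \(t<T\), and \(a_{kt}=h\) outside the windows.

Let \(\tau_k\) be the final period of the last window of customer \(k\), or zero if there is none. Split the customer's terms into

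\[
F_k=\sum_{t\le\tau_k}C_{kt}+\sum_{t<\tau_k}H_{kt},\qquad
F'_k=\sum_{t>\tau_k}C_{kt}+\sum_{t\ge\tau_k}H_{kt}.
\]

Lemma 1 and (2) give

\[
G=G_0+\sum_i(h_0-\varepsilon_i)W_{(i,3)}+\sum_k(F_k+F'_k). \tag{5}
\]

Since \(U_{k\tau_k}=0\) and \(\sum_{t>\tau_k}Y_{kt}=V_{k\tau_k}+\sum_{t>\tau_k}r_{kt}\), we also have

\[
F'_k=f\sum_{t>\tau_k}(Z_{kt}-r_{kt})+hV_{k\tau_k}+\sum_{\tau_k<t<T}\big[(h-\delta_t)U_{kt}+hV_{kt}\big]. \tag{6}
\]

Thus a customer with no demand or returns after \(\tau_k\) has \(F'_k\ge0\). Equality holds exactly when it has no trips after \(\tau_k\) and no inventory from the end of \(\tau_k\) onward.

**Lemma 2.** *Every feasible solution has \(F_k\ge0\). If \(V_{k\tau_k}=0\), equality holds exactly when, through period \(\tau_k\), customer \(k\) follows a standard plan in each window and receives no other trips.*

**Proof.** We suppress the index \(k\). Each \(C_t\) is nonnegative because \(0\le\alpha_t\le f\). Outside the windows, both coefficients in \(H_t\) are positive. In periods \((i,1)\) and \((i,4)\) of a window, (2) gives \(H_t=a_tV_t\ge0\). For the two middle periods there are two cases.

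*Case 1. \(A_{ij}=1\).* No returns arise in \((i,3)\), so \(V_{(i,3)}\le V_{(i,2)}\). Therefore

\[
H_{(i,2)}+H_{(i,3)}=h_0V_{(i,2)}+\varepsilon_iV_{(i,3)}\ge(h_0-|\varepsilon_i|)V_{(i,2)}\ge0.
\]

The sum vanishes exactly when \(V_{(i,2)}=V_{(i,3)}=0\).

*Case 2. \(A_{ij}=0\).* There is no demand in \((i,4)\), so \(U_{(i,3)}\le U_{(i,4)}=0\). Hence \(H_{(i,2)}+H_{(i,3)}=h_0V_{(i,2)}\ge0\), with equality exactly when \(V_{(i,2)}=0\).

This proves \(F_k\ge0\). Suppose now that \(F_k=0\) and \(V_{\tau_k}=0\). Inventories then vanish outside the windows and at the end of each window, so each window starts with no stock.

In every period of a window other than the first and last, \(0<\alpha_t<f\) forces \(X_t=Y_t=Z_t\). These periods also have \(d_t=r_t\). Thus \(U_t+V_t\) has one value \(x\) from the first period through the next-to-last. The first period shows that \(0\le x\le M\). By (2) and the two cases, the inventories are those of the standard plan, and they determine the flows.

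Finally, \(C_t=0\) gives \(Z_t=Y_t\) where \(\alpha_t=0\), and \(Z_t=X_t\) where \(\alpha_t=f\). This determines the remaining trips. Conversely, all the terms vanish under the stated plan. □

The proof uses only (2) and the customer's data through \(\tau_k\). We may therefore add demands and returns after \(\tau_k\), provided that the \(B_t\) are unchanged. Let \(e_n\) denote the last unit vector.

**Lemma 3.** *Let \(K\ge3\), and let \(A\) be a nonsingular \(n\times n\) matrix that is \((K,L)\)-banded. Suppose that its first column has a 1 only in row 1, its last row contains a single 1, and \(\xi=A^{-1}e_n\) is integer. Put \(N=\max_j|\xi_j|\). For any compatible costs, there is an instance with \(K\) customers and \(T=4(n+L-1)\) periods in which:*

*(a) \(P_T\) has a unique optimal solution, and \(Z^*_{11}=N-\xi_1\);*

*(b) all \(\Phi_m\), \(0\le m<T\), have the same unique optimal solution, and \(Z^0_{11}=N\). Its only fractional trip counts are two values of \(1/2\) in period \(T\).*

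**Proof.** Use the construction with \(M=2N\) and \(b=Ax^*\), where

\[
x^0=(N,\dots,N),\qquad x^*=x^0+\xi.
\]

Both vectors are integer and lie in \([0,M]^n\). The window of column 1 begins in period 1. Call its customer number 1.

Only one window contains row \(n\), so at least two customers have \(\tau_k\le T-4\). Call two of them *special*, and give each the additional data

\[
r_{k,T-2}=1,\qquad d_{kT}=1,\qquad r_{kT}=\tfrac12.
\]

Add 2 to \(s_T\). This leaves every \(B_t\) unchanged.

*Case 1. The problem \(P_T\).* A special customer must return at least \(3/2\) truckloads after \(\tau_k\), so it needs at least two trips. By (6), \(F'_k\ge f/2\). Equality holds exactly when it holds no inventory from the end of \(\tau_k\) onward and its later trips are \(Z_{k,T-2}=Z_{kT}=1\).

It follows from (5) that \(G\ge G_0+f\). By Lemma 2, equality holds exactly when every \(F'_k\) attains its lower bound, all windows follow standard plans, there are no other trips, and all \(W_{(i,3)}\) vanish. By (3), the last condition is \(Ax=b\), whose only solution is \(x^*\). The resulting plan is feasible and integer. It is therefore the unique optimum, and \(Z^*_{11}=M-x^*_1=N-\xi_1\).

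*Case 2. The relaxation \(\Phi_m\).* For each special customer, change the last two multipliers to

\[
\alpha_{k,T-1}=h-h_0,\qquad \alpha_{kT}=2h-h_0-\varepsilon_n.
\]

Both lie strictly between 0 and \(f\). Identity (5) still holds, with a new \(G_0\) and new \(F'_k\) for these two customers. As in Case 1 of Lemma 2,

\[
H_{k,T-2}+H_{k,T-1}=h_0V_{k,T-2}+\varepsilon_nV_{k,T-1}\ge(h_0-|\varepsilon_n|)V_{k,T-2}.
\]

All other terms of \(F'_k\) are nonnegative. Thus \(F'_k\ge0\), and equality is equivalent to the following conditions:

- there is no inventory at the ends of periods \(\tau_k,\dots,T-3\);
- \(V_{k,T-2}=V_{k,T-1}=0\);
- \(Z_{kt}=Y_{kt}\) for all \(t>\tau_k\), and \(Z_{kt}=X_{kt}\) for \(t=T-1,T\).

These conditions give \(Z_{k,T-2}=1\), \(Z_{kT}=X_{kT}=1/2\), and no other trips after \(\tau_k\). Hence \(X_{k,T-2}=U_{k,T-2}=U_{k,T-1}=1/2\).

The special customers together now hold one truckload of new stock at the ends of periods \((n,2)\) and \((n,3)\). This lowers both DC inventories in (3) by one for \(i=n\). Consequently, \(G\ge G_0\), and equality requires standard plans with \(Ax=b-e_n\), that is, \(x=x^0\). The resulting plan is feasible and attains \(G_0\). Its trips are integer before period \(T\), so it is the unique optimum of every \(\Phi_m\). It has \(Z^0_{11}=M-N=N\). □

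**Proposition 1.** *Fix any costs with \(0<h_0<h\) and*

\[
11h-4h_0<f<11h-2h_0.
\]

*For every integer \(q\ge1\), there is an instance with three customers, \(T=12(q+1)\) periods, and demands and returns at most \(2^{q+1}\), such that \(P_T\) and every \(\Phi_m\), \(0\le m<T\), have unique optimal solutions with*

\[
Z^*_{11}=0,\qquad Z^0_{11}=2^q.
\]

*In particular, \(\Gamma(3,T)\ge2^{\lfloor T/12\rfloor-1}\) for all \(T\ge24\).*

**Proof.** Let \(n=3q+1\). For \(i=1,4,\dots,n-3\), define three rows of \(A\) by

\[
(Ax)_i=x_i+x_{i+1}+x_{i+2},\quad (Ax)_{i+1}=x_{i+1}+x_{i+3},\quad (Ax)_{i+2}=x_{i+2}+x_{i+3}.
\]

Let \((Ax)_n=x_n\). The matrix is upper triangular with unit diagonal, and the ones of column \(j\) lie in rows \(j-2,j-1,j\). It is therefore \((3,3)\)-banded.

The system \(A\xi=e_n\) gives \(\xi_n=1\), \(\xi_{i+1}=\xi_{i+2}=-\xi_{i+3}\), and \(\xi_i=2\xi_{i+3}\). Thus \(\xi\) is integer and \(\xi_1=N=2^q\).

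Every column has exactly one 1 in rows \(1,4,\dots,n\). Set \(\varepsilon_i=11h-3h_0-f\) in these rows and \(\varepsilon_i=0\) elsewhere. Then \(|\varepsilon_i|<h_0\) and (4) holds. Lemma 3 completes the proof. □

The next result shows that an exponential gap needs all four of the features used above: three customers, returns, a supply limit, and a positive \(h_0\).

**Proposition 2.** *For every instance and every \(0\le m<T\), the gap is at most*

*(a) \(9KT\lceil K/2\rceil^{T-1}\) in general;*

*(b) \(8KT\) if there are no returns;*

*(c) \(9T\) if \(s_1\) covers the total demand, or if \(h_0=0\).*

**Proof.** *Part (a).* The constraints \(Y_{kt}\ge0\) can be deleted without changing the optimal solutions. Indeed, for fixed \(Z\ge0\), the remaining restrictions on the returns are \(V_{kt}\ge\max\{0,V_{k,t-1}+r_{kt}-Z_{kt}\}\) and \(V_{kT}=0\). Since \(h>0\), an optimum uses the componentwise smallest solution. That solution has \(Y_{kt}=\min\{V_{k,t-1}+r_{kt},Z_{kt}\}\ge0\).

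Now use the variables \(U_{kt}\), \(I_{kt}=U_{kt}+V_{kt}\), and \(E_{kt}=Z_{kt}-X_{kt}\), where \(U\) and \(I\) are zero at \(t=0,T\). The constraints become

\[
E_{kt}\ge0,\qquad E_{kt}+I_{kt}-I_{k,t-1}\ge r_{kt}-d_{kt}, \tag{7}
\]
\[
U_{kt}-U_{k,t-1}\ge-d_{kt},\qquad 0\le U_{kt}\le I_{kt}, \tag{8}
\]
\[
\sum_kU_{kt}\le B_t\qquad(1\le t<T). \tag{9}
\]

The trips are \(Z_{kt}=d_{kt}+E_{kt}+U_{kt}-U_{k,t-1}\).

Let \(\Delta\) be the largest absolute subdeterminant of this system. To bound it, we may delete the unit rows \(E_{kt}\ge0\), and then the \(E\)-columns, which have become unit columns. Negate all columns of the even-numbered customers. Each remaining row of (7)–(8) has at most one \(+1\) and at most one \(-1\), and every matrix with such rows is totally unimodular. Each row of (9) is a sum of \(\lceil K/2\rceil\) such rows. Multilinearity of the determinant gives

\[
\Delta\le\lceil K/2\rceil^{T-1}.
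\]

We now follow Cook et al. (1986). Let \(w\) be optimal for \(\Phi_m\) and \(z\) for \(P_T\). Consider the cone of vectors on which each constraint row is either zero or has the same sign as on \(z-w\). By Cramer's rule, this cone is generated by integer vectors with entries at most \(\Delta\) in absolute value. By Carathéodory's theorem,

\[
z-w=\sum_i\lambda_ig^i,\qquad\lambda_i\ge0,
\]

with at most \(3KT\) such generators.

Put \(y=\sum_i\lfloor\lambda_i\rfloor g^i\). At both \(w+y\) and \(z-y\), each constraint row takes a value between its values at \(w\) and \(z\). Moreover, \(y\) changes every trip count by an integer. Hence \(w+y\) is feasible for \(\Phi_m\) and \(z-y\) is feasible for \(P_T\). Optimality of \(w\) implies that \(y\) has nonnegative cost, so \(z-y\) is optimal.

In \((z-y)-w\), each generator has a coefficient less than one, and each generator changes a trip count by at most \(3\Delta\). The gap is therefore at most \(9KT\Delta\).

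*Part (b).* Without returns, \(Y=V=0\). Use the at most \(4KT\) variables \(X,U,W,E\). Their constraints are network flow balances and nonnegativity, so \(\Delta=1\). Since \(Z=X+E\), the same argument gives \(8KT\).

*Part (c).* If \(s_1\) covers the total demand, the problem separates by customer, and part (a) applies with \(K=1\).

Now let \(h_0=0\). Among the optimal solutions of each problem, choose one minimizing \(\sum U_{kt}\). We claim that all \(U_{kt}<1\). Otherwise, fix a violating customer and its first period \(t\) with \(U_{kt}\ge1\). Then \(t<T\) and \(X_{kt}>0\).

If \(Z_{kt}\) is required to be integer, then \(X_{kt}\ge1\). For if not, we would have \(X_{kt}<Z_{kt}\) and \(U_{k,t-1}>0\), and a small part of the preceding delivery could be postponed to \(t\) at a saving.

Put \(\eta=\min\{1,X_{kt}\}\). Postpone \(\eta\) trips from \(t\) to \(t+1\), together with forward load \(\eta\) and return load \(\min\{\eta,Y_{kt}\}\). This is feasible, since \(\eta<1\) only when both periods are relaxed. It does not increase the cost and it decreases \(\sum U_{kt}\). This contradiction proves the claim.

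Apply the cone decomposition to each customer separately, using only (7)–(8). There are at most \(3T\) generators per customer, and \(\Delta=1\). In each \(U\)-coordinate, the generators agree in sign and \(|z-w|<1\). Every generator with a nonzero \(U\)-coordinate therefore has \(\lambda_i<1\). Thus \(y\) changes no \(U_{kt}\), and (9) is preserved. The argument of part (a) now gives \(9T\). □

We next show that part (a) has the right order for two customers, and that its exponent has the right order for \(3\le K\le T\).

**Proposition 3.** *Let \(T\ge24\).*

*(a) \(\lfloor(T-4)/16\rfloor\le\Gamma(2,T)\le18T\).*

*(b) There is an absolute constant \(c>0\) such that \(K^{cT}\le\Gamma(K,T)\le K^{2T}\) whenever \(3\le K\le T\).*

**Proof.** The upper bounds follow from Proposition 2(a). For the lower bounds, take \(h=2\), \(h_0=1\), all \(\varepsilon_i=0\), and \(f=7L-2\), so that (4) holds.

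*Part (a).* Let \(n=4q\) with \(q\ge1\). Define \((Ax)_i=x_i+x_{i+1}\) for \(i<n\) and \((Ax)_n=x_n\). This matrix is \((2,2)\)-banded, and its instance has \(16q+4\) periods. Take \(M=4q\), \(x^*=(2q,\dots,2q)\), and \(b=Ax^*\).

For each odd \(j\), give the customer of column \(j\) an extra demand \(1/2\) and an extra return 1 in period \((j,1)\). Add supply \(1/2\) in that period, so that the \(B_t\) are unchanged. By (2), the delivery in this period is exactly \(1/2\). Its multiplier satisfies \(0<\alpha<f\). The corresponding term \(C\) behaves as follows.

- In \(P_T\), \(C\ge\alpha/2\), with equality exactly when \(Z=Y=1\). The level \(U+V\) is then unchanged.
- In \(\Phi_1\), \(C\ge0\), with equality exactly when \(Z=Y=1/2\). The level then rises by \(1/2\).

The proof of Lemma 2 is unaffected in all other periods. Let \(x_j\) denote the initial level of window \(j\). The resulting lower bound in (5) for \(P_T\) is attained exactly by the plan with \(x=x^*\). The bound for \(\Phi_1\) requires \((Ax)_i=b_i-1/2\) for odd \(i\) and \((Ax)_i=b_i\) for even \(i\). The solution \(x^0\) of these equations satisfies

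\[
x^*_j-x^0_j=\frac12\sum_{i\ge j,\ i\text{ odd}}(-1)^{i-j}.
\]

This difference has absolute value at most \(q\), and it equals \(q\) for \(j=1\). All levels, including those raised by \(1/2\), lie in \([0,M]\). The first-period trip count \(M-x^0_1=3q\) is integer. The plan is therefore feasible for \(\Phi_1\) and is its unique optimum. Since \(Z^*_{11}=2q\), the gap is at least \(q\).

*Part (b).* We construct a 0–1 system that amplifies its input rapidly. Let \(p\ge4\). List the subsets of \(\{1,\dots,p\}\) with at least four elements as \(S_1,\dots,S_\nu\), in nonincreasing order of size.

A *stage* has an input \(u_1\), new variables \(u_2,\dots,u_{\nu+1}\), and a new variable \(y_Q\) for each nonempty \(Q\subseteq\{1,\dots,p\}\). Its equations are

\[
\sum_{\emptyset\ne Q\subseteq R}y_Q+\sum_{i\le\nu:\ |R\cap S_i|\text{ odd}}u_i=0\qquad(\emptyset\ne R\subseteq\{1,\dots,p\}), \tag{10}
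\]
\[
y_{S_i}+u_{i+1}=0\qquad(i=1,\dots,\nu). \tag{11}
\]

There are \(\mu=2^p-1+\nu<2^{p+1}\) equations and equally many new variables.

By the binomial theorem, \(\sum_{\emptyset\ne Q\subseteq S}(-2)^{|Q|-1}\) is 1 when \(|S|\) is odd and 0 otherwise. Hence (10) can be written as

\[
\sum_{\emptyset\ne Q\subseteq R}\Big[y_Q+(-2)^{|Q|-1}\sum_{i:\ S_i\supseteq Q}u_i\Big]=0.
\]

By induction on \(|R|\), these equations hold exactly when every bracket vanishes. With (11), this gives

\[
u_{i+1}=(-2)^{|S_i|-1}\Big(u_i+\sum_{j<i:\ S_j\supset S_i}u_j\Big).
\]

An integer input therefore determines a unique solution, and that solution is integer.

We claim that \(|u_{i+1}|\ge2^{|S_i|-2}|u_i|\ge4|u_i|\). If this holds at earlier indices, then \(\sum_{j<i}|u_j|\le|u_i|/3\), and the recurrence proves it at \(i\). Moreover,

\[
\sum_i(|S_i|-2)\ge\frac12\sum_i|S_i|\ge p\,2^{p-5},
\]

because each element belongs to at least \(2^{p-4}\) of the sets. A stage thus satisfies \(|u_{\nu+1}|\ge2^{p2^{p-5}}|u_1|\).

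Chain \(q\) stages, using the output \(u_{\nu+1}\) of each as the input of the next. First list an equation setting the initial input to 1. Then list (10) and (11), stage by stage. Reverse this list, and make the final output the first variable. We obtain a square system \(A\xi=e_n\), with \(n=q\mu+1\), whose unique solution is integer and has

\[
|\xi_1|\ge2^{qp2^{p-5}}.
\]

Its first column and last row are as required by Lemma 3. Each variable occurs within \(L=\mu+1\) consecutive rows. The columns whose windows contain a given index are linearly independent and are supported on \(2L-1\) rows, so there are at most \(2L-1<2^{p+2}\) of them. Lemma 3 therefore applies with \(2^{p+2}\) customers and at most \((q+1)2^{p+3}\) periods.

For \(K\ge256\), take \(p=\lfloor\log_2K\rfloor-4\) and \(q=\lfloor T/2^{p+3}\rfloor-1\). Since \(T\ge K\ge2^{p+4}\), we have \(q\ge T/(3\cdot2^{p+3})\). Also, \(p\ge\frac49\log_2K\). It follows that

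\[
\log_2\Gamma(K,T)\ge\frac{pT}{768}\ge\frac{T\log_2K}{1728}.
\]

For \(3\le K<256\), Proposition 1 gives \(\Gamma(K,T)\ge2^{T/36}\ge K^{T/288}\). □

Finally, consider the full model of Lei et al. (2009, §2). Its supplier either buys new units or refurbishes used ones, subject to a capacity per period and a fixed recovery rate. Costs may be charged for these activities, their setups, supplier trips, and all inventories, including returns kept at the DC. There is no terminal inventory condition. We again relax only the customer trips after period \(m\), and merge no periods.

**Proposition 4.** *Let \(q\ge1\) be an integer and \(T=12(q+1)\). The full model has an instance with one supplier, one product, four customers, and \(T+20\) periods in which every optimal solution has \(Z_{11}=0\). For each \(m<T\), every optimal solution of its partial relaxation has \(Z_{11}=2^q\).*

**Proof.** Start from Proposition 1 with \((f,h,h_0)=(19,2,1)\), and let \(\sigma=\max_ts_t\). Add a fourth customer with no returns and with the integer demand \(\sigma-s_t\) in each period \(t\le T\). Append 20 periods without demand or returns.

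Give the supplier recovery rate \(1/2\), refurbishing capacity \(2\sigma\), and initial used stock \(2\sigma T\). Make all storage limits nonbinding. Set the costs of supplier trips, supplier holding, setups, and refurbishing to zero. Returns reaching the DC are then passed on at no cost, and supplier trips and setups can be ignored.

A sufficiently large unit purchase cost excludes purchases from every optimum. To see this, fix a feasible integer plan without purchases, of cost \(\bar G\). The plans whose other costs are at most \(\bar G\) form a finite union of polytopes, independent of the purchase cost. Choose that cost so that every vertex with a positive purchase costs more than \(\bar G\). An optimal solution is a convex combination of optimal vertices of one polytope, so it purchases nothing. One choice serves the integer problem and all \(m<T\).

The total demand is \(\sigma T\). Hence exactly \(\sigma\) units are supplied in each of the first \(T\) periods, and no new stock remains at the end of period \(T\). Later supply is useless. A later trip can be deleted, or moved to period \(T\), at a saving.

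Any returns \(v>0\) left at a customer after period \(T\) would thus cost \(42v\) to hold. In the relaxation, they can be collected in period \(T\) for \(19v\). In the integer problem, optimal pickups are as early as the trips allow and the returns are half-integer, so \(v\ge1/2\). Collection then costs at most \(19\lceil v\rceil\le38v\). In either problem, an optimum leaves no returns.

The optima are consequently those of a four-customer instance of \(P_T\) or \(\Phi_m\) with supply \(\sigma\) per period. This instance has the same \(B_t\) as the original one. Set \(\alpha_{4t}=f\) for all \(t\). The fourth customer's terms in Lemma 1 are nonnegative, and they vanish exactly when \(Z_{4t}=X_{4t}=d_{4t}\) for all \(t\). The proof of Lemma 3 applies unchanged to the other customers. □

## 4. Numerical Example

Table 2 shows the smallest instance of Proposition 1, with \(q=1\), \(T=24\), and \((f,h,h_0)=(19,2,1)\). Customers 2 and 3 are special. Each has an additional return of 1 in period 22, and a demand of 1 and a return of \(1/2\) in period 24. The supplies in periods 2, 6, 10, 12, 14, 16, 18, 20, 22, and 24 are 4, 8, 6, 6, 8, 4, 4, 4, 3, and 3, respectively.

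**Table 2. A Three-Customer Instance with 24 Periods**

| Column | Customer | Periods with return 4 | Periods with demand 4 | Level in \(\Phi_m\) | Level in \(P_T\) |
|---|---|---|---|---|---|
| 1 | 1 | 1, 3, 7 | 3, 7, 12 | 2 | 4 |
| 2 | 2 | 5, 7, 12 | 7, 12, 16 | 2 | 1 |
| 3 | 3 | 9, 12, 15 | 12, 15, 20 | 2 | 1 |
| 4 | 1 | 13, 16, 20 | 16, 20, 24 | 2 | 3 |

Requiring whole trips in period 24 releases one truckload of supply in period 23. The level of column 4 rises by one. This lowers the levels of columns 2 and 3 by one each, which raises the level of column 1 by two. The first-period dispatch falls from two trucks to none. Every additional 12 periods doubles this difference.

Both plans use 59 trips in total. The relaxed plan costs \(1{,}121+180+8=1{,}309\) in trips, customer holding, and DC holding. The integer optimum costs \(1{,}121+198+6=1{,}325\).

## 5. Concluding Remarks

The one-trip bound of Lei et al. (2009) has no subexponential extension to three customers sharing a limited supply when the DC charges for holding new stock only. Lengthening the first planning interval does not help, because the same gap persists until that interval covers the whole horizon. With two customers, no returns, ample supply, or \(h_0=0\), a bound linear in \(T\) does hold.

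The exponential gaps require exponentially large volumes, and they do not imply large cost errors. In Proposition 1, rounding up the two half trips gives a feasible plan within \(f\) of the optimal cost. Its first dispatch nevertheless differs from the optimal one by half of the largest order. The results are therefore consistent with the small cost gaps observed by Lei et al. They show that a search confined to trip counts near the relaxed ones can miss the optimum.

Two questions remain. For three customers, our bounds place the exponential growth rate per period between \(2^{1/12}\) and 2, and its exact value is open. In addition, the ratio \(f/h\) grows with \(K\) in Proposition 3(b). We do not know whether a gap of \(K^{\Omega(T)}\) is possible with fixed costs.
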